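# The CL$_s$ Method with Asimov Quantiles: Sharp Error Bounds for Searches with Nuisance Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian CL$_s$ method of Qian, Tan, Ling, Nakajima and Zhang replaces the distribution of the profiled log-likelihood ratio $\Delta T$ by a Gaussian. Its justification is asymptotic, and it requires well-populated bins, nearly equal predictions and a fixed number of nuisance parameters. We prove a finite-sample theorem that needs none of these. The $z$-sigma quantile of $\Delta T$ equals the extreme value of $\Delta T$ over the data sets within deviance $z^2$ of the Asimov data set, up to an error of order $\varepsilon(1+q)$. Here $\varepsilon$ is the relative difference between the two models and $q$ is the number of nuisance parameters. The error does not grow with the exposure, the number of bins or $z$, up to the scale of large deviations, and its order is optimal. We deduce an error bound for the Gaussian formula. We also prove that exclusion sets keep their level, up to a controlled error, when the unknown nuisance parameters are replaced by fitted values.

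## I. INTRODUCTION

Most searches for physics beyond the Standard Model end by excluding part of a parameter space. In the CL$_s$ approach [1, 2], each parameter point defines a hypothesis $H_1$, which is compared with a reference hypothesis $H_0$. The comparison requires a tail probability of a test statistic under each hypothesis. Simulating these probabilities is costly, because every simulated experiment must be fitted for the nuisance parameters.

Qian et al. [3] proposed a shortcut for the statistic $\Delta T$, the difference between the minimized chi-square values of the two hypotheses. They approximate its distribution by $\mathrm N(\overline{\Delta T},4|\overline{\Delta T}|)$. Here $\overline{\Delta T}$ is the value of $\Delta T$ on the Asimov data set [4], in which every count equals its expectation. Their theorem carries no error bound, and its remainder term is not negligible near an exclusion contour (Sec. II).

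Our main result, Theorem 1, extends the Asimov construction from the center of the distribution to its quantiles and determines the order of the error. It improves the theorem of Ref. [3] in four ways.

1. The expected count in a bin may be arbitrarily small.
2. The two predictions may differ by a fixed factor, or may be arbitrarily close.
3. The number $q$ of nuisance parameters may grow with the expected number of events $m$. In a typical search, the error is $O((1+q)/\sqrt m)$ standard deviations.
4. Tail probabilities are obtained with a small relative error. In a typical search with fixed $q$, this holds for all significances $z=o(\sqrt m)$.

Our second result, Theorem 2, treats the fact that the true nuisance parameters, and hence the Asimov data set, are unknown. It bounds the probability of a false exclusion when fitted values are used.

Several earlier results are close to ours. Limit laws for non-nested likelihood ratios go back to Cox [5] and Vuong [6]. Shi [7] and Liao and Shi [8] made them uniform in the separation of the models, the latter with a growing number of parameters. For linearized models with Gaussian data, Refs. [9, 10] showed that the Gaussian formula depends on the two models being nearly parallel, a property that our $\varepsilon$ quantifies. These works do not bound relative errors in the tails, while Ref. [11] finds the exponential rate of the error probabilities. For nested hypotheses, there are finite-sample bounds [12, 13] and higher-order formulas for counting experiments [14], and the scale $q\sim\sqrt m$ is familiar from the study of likelihood roots [15, 16].

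Estimating a tail probability from the nearest point of the tail region is also an established idea, used in reliability theory [17] and in saddlepoint approximations for smooth functions of means [18]. Without nuisance parameters, Theorem 1 is a form of Cramér's theorem [19], and we claim no novelty in that case. What is new, to our knowledge, is a bound of optimal order for the profiled non-nested statistic that holds uniformly in the binning, the separation, the dimension and the significance.

Sec. II reviews the Gaussian approximation. Sec. III states and proves the main theorem, and Sec. IV applies it to exclusion sets. Sec. V gives an example that shows optimality. A discussion and a summary follow in Secs. VI and VII, and the appendices contain the remaining proofs.

## II. THE GAUSSIAN APPROXIMATION AND ITS LIMITATIONS

The data are independent Poisson counts $N=(N_1,\dots,N_n)$ with true means $\lambda_i>0$, and $m=\sum_i\lambda_i$. As in Ref. [3], calibration measurements are included as additional bins. A prediction $\nu$ is compared with a data set $x\in[0,\infty)^n$ through the deviance

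$$T(\nu;x)=2\sum_i\Big(\nu_i-x_i+x_i\log\frac{x_i}{\nu_i}\Big).$$

For $j=0,1$, the hypothesis $H_j$ predicts positive means $\mu_j(\eta)$. The nuisance parameter $\eta$ ranges over a compact convex set $\mathcal H_j\subset\mathbb R^{q_j}$, and $q=\max(q_0,q_1)$. The test statistic and the CL$_s$ value are

$$\Delta T(x)=\min_{\eta\in\mathcal H_1}T(\mu_1(\eta);x)-\min_{\eta\in\mathcal H_0}T(\mu_0(\eta);x),$$

$$\mathrm{CL}_s(x)=\frac{P_{H_1}(\Delta T(N)\ge\Delta T(x))}{P_{H_0}(\Delta T(N)\ge\Delta T(x))}.$$

We write $\hat\eta_j(x)$ for a minimizer and put $\overline{\Delta T}=\Delta T(\lambda)$. The result of Ref. [3] is that, under either hypothesis,

$$\Delta T(N)\ \text{ is approximately }\ \mathrm N\big(\overline{\Delta T},\,4|\overline{\Delta T}|\big).\tag{1}$$

Its conditions are smooth dependence on the nuisance parameters (CD1), a large count in every bin (CD2), and a small relative difference between the two best predictions (CD3).

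The proof writes the statistic as its Asimov value, plus a linear term, plus a remainder $O_p(1)$. This remainder can be ignored when $|\overline{\Delta T}|\to\infty$. On the expected 95% exclusion contour, however, $|\overline{\Delta T}|\approx3.84$ at any exposure.

CD1–CD3 alone do not remove the difficulty, as is implicit in Refs. [9, 10]. Take one bin, with a free normalization under $H_0$ and the fixed mean $m+\sqrt m$ under $H_1$. As $m\to\infty$, all three conditions hold and $\overline{\Delta T}\to1$. Yet $P(\Delta T<0)\to0$, whereas Eq. (1) gives about $0.31$. A bound that is useful near the contour must therefore capture a cancellation between the two fits.

## III. THE DISTRIBUTION OF THE $\Delta T$ STATISTIC

### A. Asimov quantiles

For a positive spectrum $\nu$, let $B_\nu(z)=\{x\ge0:T(\nu;x)\le z^2\}$. This set is compact and convex. We define the *Asimov quantile*

$$Q_\nu(z)=\begin{cases}\max_{x\in B_\nu(z)}\Delta T(x),&z\ge0,\\[1mm] \min_{x\in B_\nu(z)}\Delta T(x),&z\le0.\end{cases}\tag{2}$$

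It is nondecreasing in $z$, and $Q_\lambda(0)=\overline{\Delta T}$. When $\Delta T$ is replaced by another function $F$, we write $Q^F_\nu$.

### B. An approximation with finite data size

#### 1. Notation and conditions

Products, ratios, logarithms and exponentials of vectors are taken bin by bin. We put $|v|_\infty=\max_i|v_i|$ and $|v|_\lambda^2=\sum_i\lambda_iv_i^2$. On the nuisance spaces, $|\cdot|$ is the Euclidean or operator norm. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

Place the origin of each $\mathcal H_j$ at the best fit to the Asimov data set $\lambda$, and let

$$f_j(\eta)=\log\big(\mu_j(\eta)/\lambda\big).$$

A number $M>0$ will represent the number of events that constrain each nuisance direction. For an $\mathbb R^n$-valued function $f$ of class $C^k$, let $[f]_k$ be the smallest $A$ such that, at every point and for all directions of length at most one,

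$$|f^{(l)}[u_1,\dots,u_l]|_\infty\le A\qquad(0\le l\le k),$$

$$|f'[u]|_\lambda\le A\sqrt M,\qquad \sum_i\lambda_i\big|f_i^{(l)}[u_1,\dots,u_l]\big|\le AM\quad(2\le l\le k).$$

For $M=m$, which is the natural choice when $q$ is fixed, the second line follows from the first. If each nuisance parameter acts on its own equal share of the events, the natural choice is $M\asymp m/q$.

We assume the following for $j=0,1$ and some $L\ge1$.

**[B1] Smoothness.** $[f_j]_4\le L$ on $\mathcal H_j$.

**[B2] Well-determined fits.** $\mathcal H_j$ contains the ball $|\eta|\le1/L$, and

$$T(\mu_j(\eta);\lambda)\ge T(\mu_j(0);\lambda)+M|\eta|^2/L\qquad\text{for all }\eta\in\mathcal H_j.$$

The spectrum $\lambda$ need not belong to either hypothesis.

If $q_0=q_1$, we define $\varepsilon=[f_1-f_0]_3$, evaluated on the ball $|\eta|\le1/L$. Otherwise we set $\varepsilon=1$. In both cases $\varepsilon\le2L$. Further, let

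$$w=2\log\frac{\mu_0(0)}{\mu_1(0)},\qquad \sigma=|w|_\lambda,\qquad \gamma=\frac{(1+q)\varepsilon}{\sigma},\qquad m_*=\min\Big(M,\frac{\sigma^2}{\varepsilon^2}\Big),$$

and assume $\sigma>0$. The number $m_*$ serves as an effective data size.

Throughout, $c$ and $C$ are positive constants that **depend only on $L$** and may change from line to line. The same holds for the constants implied by $O(\cdot)$ and $\asymp$. A constant $c$ in a hypothesis is understood to be sufficiently small.

#### 2. Approximating the quantiles and the tails

**Theorem 1.** *Assume [B1] and [B2], and let $z\in\mathbb R$ satisfy*

$$1+q+z^2+\log(1+\sigma/\varepsilon)\le c\,m_*.\tag{3}$$

*Then, with $h=C\varepsilon(1+q)$,*

$$P\big(\Delta T(N)>Q_\lambda(z)+h\big)\ \le\ \bar\Phi(z)\ \le\ P\big(\Delta T(N)\ge Q_\lambda(z)-h\big).\tag{4}$$

*If also $\gamma\le1$, then*

$$\bar\Phi(z+C\gamma)\ \le\ P\big(\Delta T(N)\ge Q_\lambda(z)\big)\ \le\ \bar\Phi(z-C\gamma).\tag{5}$$

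*In particular, the last probability equals $\bar\Phi(z)\exp\{O(\gamma(1+|z|))\}$.*

We use two standard inequalities. Let $N'$ have independent Poisson components with means $x_i$. Suppose $|a|_\infty\le\delta$ and $\tau^2=\sum_ix_ia_i^2>0$. The Berry–Esseen bound for compound Poisson sums [20] and Bernstein's inequality [21] state that

$$\sup_t\big|P(a\cdot(N'-x)\le\tau t)-\Phi(t)\big|\le\delta/\tau,\tag{6}$$

$$P\big(a\cdot(N'-x)>\tau\sqrt{2u}+\delta u\big)\le e^{-u}\qquad(u>0).\tag{7}$$

The proof measures fluctuations of the data in a seminorm that sees only what affects the fits. This is why the number of bins does not enter. Given a seminorm $\|\cdot\|$, let $U_R=\{x\in\mathbb R^n:\|x-\lambda\|<R\}$. Call a $C^1$ function $F$ *$\delta$-regular* on $U_R$ if, for all $x,\tilde x\in U_R$ and $y\in\mathbb R^n$,

$$|\nabla F(x)|_\infty\le\delta,\qquad \big|(\nabla F(x)-\nabla F(\tilde x))\cdot y\big|\le\delta\,\|x-\tilde x\|\,\|y\|.$$

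**Lemma 1.** *Under [B1] and [B2], there is a seminorm with the following properties.*

*(a) $\|\lambda a\|\le C|a|_\lambda$ for all $a\in\mathbb R^n$.*

*(b) If $\nu\le2\lambda$, $z^2\le M$ and $x\in B_\nu(z)$, then $\|x-\nu\|\le C|z|$.*

*(c) If $N'$ has independent Poisson components with $\mathrm EN'\le2\lambda$, then*

$$P(\|N'-\mathrm EN'\|^2>k)\le e^{-ck}\qquad\text{for }C(1+q)\le k\le M.$$

*(d) For $R=\sqrt M/(4L)$, the function $\Delta T$ extends to a $C\varepsilon$-regular function on $U_R$, with $\nabla\Delta T=2[f_0(\hat\eta_0)-f_1(\hat\eta_1)]$.*

*(e) On the same set, the fits $\hat\eta_j$ are unique and $C^1$. They satisfy*

$$|\hat\eta_j'(x)y|\le\frac{C\|y\|}{\sqrt M},\qquad\Big|\frac{\partial\hat\eta_j}{\partial x_i}\Big|\le\frac CM,\qquad|(\hat\eta_j'(x)-\hat\eta_j'(\tilde x))y|\le\frac{C\|x-\tilde x\|\|y\|}{M}.$$

The factor $\varepsilon$ in part (d) is the cancellation called for in Sec. II. From now on we use this seminorm. The next lemma describes the data set that attains the extremum in Eq. (2).

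**Lemma 2.** *Let $F$ be $\delta$-regular on $U_R$, with $R\le\sqrt M$ and $s=|\nabla F(\lambda)|_\lambda>0$. Suppose that $\lambda/2\le\nu\le2\lambda$ and $\|\nu-\lambda\|+z_{\max}\le c\min(R,s/\delta)$. Then $B_\nu(z_{\max})\subset U_{R/2}$, and the following hold.*

*(a) For $0\le z\le z_{\max}$, every maximizer $x^*$ of $F$ on $B_\nu(z)$ satisfies, with $w^*=\nabla F(x^*)$,*

$$x^*=\nu e^{\theta w^*},\qquad T(\nu;x^*)=z^2,\qquad \frac z{5s}\le\theta\le\frac{5z}s,\qquad \frac s2\le|w^*|_\lambda\le2s.$$

*(b) $Q^F_\nu(z')-Q^F_\nu(z)\ge cs(z'-z)$ for $-z_{\max}\le z\le z'\le z_{\max}$.*

*(c) $Q^F_\lambda(z)=F(\lambda)+sz+O(\delta z^2)$ for $|z|\le z_{\max}$.*

The lemmas are proved in Appendices A and B. We state the probabilistic step for a general regular function, since Theorem 2 will need it again.

**Proposition.** *Let $F$ be $\delta$-regular on $U_R$, with $R\le\sqrt M$ and $s=|\nabla F(\lambda)|_\lambda$. Suppose that*

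$$1+|z|\le cs/\delta,\qquad 1+q+z^2+\log(1+s/\delta)\le cR^2.\tag{8}$$

*Then, with $Q=Q^F_\lambda(z)$ and $h=C\delta(1+q)$,*

$$P\big(N\notin U_R\ \text{ or }\ F(N)>Q+h\big)\le\bar\Phi(z)\le P\big(N\in U_R,\ F(N)\ge Q-h\big).$$

*Proof.* Replacing $(F,z)$ by $(-F,-z)$ exchanges the two inequalities, so we take $z\ge0$. Let $x^*=\lambda e^{\theta w^*}$ be a maximizer as in Lemma 2(a). By Eq. (8), both $\theta\delta$ and $\delta/s$ are as small as we wish. Define

$$S=w^*\cdot(N-x^*),\qquad Y=\|N-x^*\|^2,\qquad\Gamma=e^{-z^2/2}\,\delta/s.$$

Regularity gives

$$|F(N)-Q-S|\le\delta Y\quad\text{and}\quad Y\le4M\qquad\text{when }N\in U_R.\tag{9}$$

Let $P^*$ be the law of independent Poisson counts with means $x^*$. Since $T(\lambda;x^*)=z^2$,

$$dP/dP^*=e^{-z^2/2-\theta S}.\tag{10}$$

*Step 1: the linear term.* This step is Cramér's tilting argument. Under $P^*$, the variable $S$ is centered with variance $\tau^2=\sum_ix_i^*w_i^{*2}\asymp s^2$. The identity

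$$z^2=2\int_0^\theta t\sum_i\lambda_iw_i^{*2}e^{tw_i^*}\,dt$$

shows that $\theta\tau=z(1+O(\theta\delta))$.

Let $I(a)=\int_0^\infty e^{-at}\,d\Phi(t)$. Then $e^{-z^2/2}I(z)=\bar\Phi(z)$, and $|I'(a)|\le a^{-2}$ for $a>0$. Hence $I(\theta\tau)=I(z)+O(\delta/s)$, which is also true when $z=\theta=0$. The function $t\mapsto e^{-\theta t}1_{\{t>0\}}$ has total variation at most 2. Eqs. (6) and (10) therefore give

$$P(S>0)=e^{-z^2/2}\big(I(\theta\tau)+O(\delta/s)\big)=\bar\Phi(z)+O(\Gamma).$$

If $A\theta\delta\le1$ and $A\delta\le\tau$, the same two equations show that each of the events $\{0<S\le A\delta\}$ and $\{-A\delta\le S\le0\}$ has $P$-probability at least $(cA-C)\Gamma$. Choose first a large constant $A$, and then a small enough $c$ in Eq. (8). We obtain

$$P(S>A\delta)\le\bar\Phi(z)-2\Gamma,\qquad P(S\ge-A\delta)\ge\bar\Phi(z)+2\Gamma.\tag{11}$$

*Step 2: the remainder.* Let $k_0\ge A$ be an integer, let $h=2\delta k_0$, and put

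$$E=\{N\in U_R,\ Y>k_0,\ |S|\le\delta Y\}.$$

By Eq. (9), the event $E$ contains both

$$\{N\in U_R,\ F(N)>Q+h,\ S\le A\delta\}\quad\text{and}\quad\{N\in U_R,\ F(N)<Q-h,\ S\ge-A\delta\}.$$

In view of Eq. (11), it suffices to show that $P(N\notin U_R)\le\Gamma$ and $P(E)\le\Gamma$. The first probability is at most $e^{-cR^2}$ by Lemma 1(c), and this is at most $\Gamma$ by Eq. (8). For the second, we divide according to $k<Y\le k+1$ and use Eq. (10):

$$P(E)\le e^{-z^2/2}\sum_{k_0\le k\le4M}e^{\theta\delta(k+1)}\,P^*\big(Y>k,\ |S|\le\delta(k+1)\big).\tag{12}$$

*Step 3: splitting the exposure.* Under $P^*$, write $N=N'+N''$, where $N'$ and $N''$ are independent Poisson vectors with mean $x^*/2\le2\lambda$. If $Y>k$, then one of the halves, say $N'$, satisfies $\|N'-x^*/2\|^2>k/4$.

Given $N'$, the condition $|S|\le\delta(k+1)$ confines $w^*\cdot N''$ to an interval of length $2\delta(k+1)$. By Eq. (6), this has probability at most $C(k+1)\delta/s$. Lemma 1(c) now yields, for $C(1+q)\le k\le4M$,

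$$P^*\big(Y>k,\ |S|\le\delta(k+1)\big)\le C(k+1)e^{-ck}\,\delta/s.$$

We may assume $\theta\delta\le c/2$, with $c$ the constant in this exponent. Then Eq. (12) is at most $C\Gamma\sum_{k\ge k_0}(k+1)e^{-ck/2}$. This is at most $\Gamma$ when $k_0$ is a large constant multiple of $1+q$. ∎

*Proof of Theorem 1.* By Lemma 1(d), the Proposition applies to $F=\Delta T$ with $\delta=C\varepsilon$, $s=\sigma$ and $R=\sqrt M/(4L)$. Eq. (3) implies Eq. (8), so Eq. (4) follows.

Now let $\gamma\le1$. After reducing $c$ in Eq. (3), we may use Eq. (4) and Lemma 2(b) at $z\pm C\gamma$. For large enough $C$, the lemma gives

$$Q_\lambda(z-C\gamma)+h<Q_\lambda(z)\le Q_\lambda(z+C\gamma)-h,$$

and Eq. (5) follows. The last assertion holds because $|(\log\bar\Phi)'(t)|\le1+|t|$. ∎

The Gaussian formula is obtained by keeping only the linear term of $Q_\lambda$.

**Corollary.** *Assume [B1], [B2] and $1+q+\log(1+\sigma/\varepsilon)\le cM$. Then*

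$$\sup_t\Big|P(\Delta T(N)\le t)-\Phi\Big(\frac{t-\overline{\Delta T}}{\sigma}\Big)\Big|\le C\gamma.$$

*If one of the hypotheses is true and $\varepsilon_0=|w|_\infty/2$, then*

$$\sup_t\Big|P(\Delta T(N)\le t)-\Phi\Big(\frac{t-\overline{\Delta T}}{2|\overline{\Delta T}|^{1/2}}\Big)\Big|\le C\Big(\varepsilon_0+\frac{(1+q)\varepsilon}{|\overline{\Delta T}|^{1/2}}\Big).\tag{13}$$

*Proof.* For the first bound we may assume that $\gamma$ is small. Then Eq. (3) holds whenever $z^2\le2\log(\sigma/\varepsilon)$. Put $W=(\Delta T(N)-\overline{\Delta T})/\sigma$. By Eq. (4) and Lemma 2(c),

$$P(W>t_+(z))\le\bar\Phi(z)\le P(W\ge t_-(z)),\qquad t_\pm(z)=z\pm C(\gamma+z^2\varepsilon/\sigma).$$

On this range, the functions $t_\pm$ are continuous and $|t_\pm(z)-z|\le1+|z|/2$. The mean value theorem gives $|\Phi(t_\pm(z))-\Phi(z)|\le C\gamma$. At the ends of the range, the normal tail is at most $\varepsilon/\sigma\le\gamma$, so monotonicity covers all remaining $t$.

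If one hypothesis is true, let $g=f_j(0)$ for the other one. Then $|\overline{\Delta T}|=2\sum_i\lambda_i(e^{g_i}-1-g_i)$ and $\sigma^2=4\sum_i\lambda_ig_i^2$. Hence $e^{-\varepsilon_0}\le4|\overline{\Delta T}|/\sigma^2\le e^{\varepsilon_0}$. Eq. (13) follows from $\sup_t|\Phi(at)-\Phi(t)|\le|\log a|$. ∎

**Remarks and implications of Theorem 1**

1. *Fixed hypotheses.* Suppose the predictions per unit exposure are fixed and smooth, with unique, interior and nondegenerate best fits that differ from each other. This is the situation in which the expansion of Ref. [3] applies. Then [B1] and [B2] hold with $M=m$ and with $L$ independent of $m$, and $\gamma$ is of order $m^{-1/2}$. Eq. (13) recovers Eq. (1) with a rate, and its term $\varepsilon_0$ is the quantity that CD3 assumes small. Eq. (5) has no such term, and its relative error vanishes for all $z=o(m^{1/2})$. A Gaussian with the exact mean and variance achieves this only for $z=o(m^{1/6})$, even for a single bin [19].

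2. *Close hypotheses.* Take $M=m$. Suppose the models share their nuisance parameters, and that before the origins are moved their logarithms differ by at most $b$ in $[\,\cdot\,]_3$. The difference of the two deviances at $\lambda$ is then $Cmb$-Lipschitz in $\eta$. If the best fits are a distance $d$ apart, [B2] gives $md^2/L\le Cmbd$. Thus $d\le Cb$, and [B1] gives $\varepsilon\le Cb$. In the disappearance search of Ref. [3], $b$ is of order $\sin^22\theta$ for small mixing. If the nuisance parameters cannot imitate the signal, in the sense that $\sigma$ is of order $b\sqrt m$, then $\gamma$ is at most of order $(1+q)/\sqrt m$, however small $b$ is. This is the typical search referred to in Sec. I. It includes the exclusion contour, where $\overline{\Delta T}$ stays bounded.

3. *Pearson and Neyman statistics.* Theorem 1 also holds for these versions of $\Delta T$ if $M=m$ and $\lambda_i\ge m/L$ for all $i$. One imposes [B2] on the chosen chi-square, keeps the deviance in $B_\lambda(z)$, and sets $w=\nabla\Delta T(\lambda)$.

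   To see this, take $\mathcal V=[-1,1]^n$ in Appendix A. Since $n\le L$, Lemma 1(a)–(c) are unchanged. On $U_{c\sqrt m}$, each chi-square $\chi$ is $m$ times a function of $(x/\lambda,f_j(\eta))$ with bounded derivatives. It differs from its value at $x=\lambda$ by at most $C\sqrt m\|x-\lambda\|$. By [B2], this confines the fits to a small ball on which $\chi$ is strongly convex. The difference of the two chi-squares has derivatives of size $O(\varepsilon m)$ in $(x/\lambda,\eta)$ up to order two, so the fits differ by $O(\varepsilon)$. The minimized functions have gradients $\chi_x$ and Hessians $\chi_{xx}-\chi_{x\eta}\chi_{\eta\eta}^{-1}\chi_{\eta x}$, which therefore differ by $O(\varepsilon)$ and $O(\varepsilon/m)$. This is the regularity needed in the Proposition.

## IV. THE CL$_s$ APPROACH BASED ON ASIMOV QUANTILES

### A. Setting exclusion sets

We invert Eq. (2) by defining

$$z_\nu(t)=\begin{cases}+\big[\inf\{T(\nu;x):\Delta T(x)\ge t\}\big]^{1/2},&t\ge\Delta T(\nu),\\[1mm]-\big[\inf\{T(\nu;x):\Delta T(x)\le t\}\big]^{1/2},&t<\Delta T(\nu).\end{cases}$$

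At each point of the space of new-physics parameters, the procedure is as follows.

1. Fit both hypotheses to the data. Record $t=\Delta T(N)$ and the fitted spectra $\hat\mu_j=\mu_j(\hat\eta_j(N))$.
2. Compute $z_0=z_{\hat\mu_0}(t)$ and $z_1=z_{\hat\mu_1}(t)$.
3. Estimate CL$_s$ by $\bar\Phi(z_1)/\bar\Phi(z_0)$, and exclude the point if $\bar\Phi(z_1)<\alpha\,\bar\Phi(z_0)$.

No simulation is involved. In the range covered by Lemmas 1 and 2, the extremal data set has the form $\nu\,[\mu_0(\eta_0)/\mu_1(\eta_1)]^{2\theta}$. The optimization in step 2 thus has $1+q_0+q_1$ unknowns, whatever the number of bins.

### B. The probability of a false exclusion

Theorem 1 concerns $Q_\lambda$, whereas the procedure uses $Q_{\hat\mu_1}$. When CD3 fails, these two can differ by a fixed fraction of a standard deviation. The substitution nevertheless errs on the safe side.

**Theorem 2.** *Assume [B1] and [B2], and let $H_1$ be true. Suppose that $\gamma'=\gamma(1+\sigma/\sqrt M)\le1$ and that $z\ge1$ satisfies Eq. (3). Then*

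$$P(z_1>z+C\gamma')\le\bar\Phi(z).\tag{14}$$

*If in addition $\varepsilon\le c$, then*

$$P\big(z_1\ge z-C\gamma'-C\varepsilon z(1+z/\sigma)\big)\ge\bar\Phi(z).\tag{15}$$

The factor $1+\sigma/\sqrt M$ is bounded when $M=m$, and also near an exclusion contour, where $\sigma$ is bounded.

Write $\alpha=\bar\Phi(z_\alpha)$. An exclusion requires $z_1>z_\alpha$. Whenever the theorem applies at $z=z_\alpha-C\gamma'$, a true $H_1$ is therefore excluded with probability at most $\alpha\,e^{Cz_\alpha\gamma'}$. Eq. (15) shows that for close hypotheses the $p$-value $\bar\Phi(z_1)$ is nearly exact.

Robins, van der Vaart and Ventura [22] showed that $p$-values with fitted parameters are conservative or exact in the large-sample limit. The finite-sample bound (14) rests on a geometric observation. Any data set within deviance $z^2$ of the true spectrum is also within deviance $z^2$ of its own best fit under $H_1$. The region $\{z_1>z\}$ therefore avoids $B_\lambda(z)$. Appendix C proves the regularity needed to apply the Proposition to this region.

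## V. AN EXAMPLE: A RATE SEARCH WITH MANY NUISANCE PARAMETERS

### A. The model

Consider $q$ detector modules with two bins each. Module $r$ has an unknown asymmetry $\eta_r\in[-1,1]$. Its mean counts are $M(e^{\eta_r},e^{-\eta_r})$ under $H_0$, and $e^\varepsilon$ times as large under $H_1$, where $0<\varepsilon\le1$. Let $M$ be an integer and let $H_0$ be true with $\eta=0$, so that $m=2qM$.

Conditions [B1] and [B2] hold with $L=2$ for every $q$. The parameter $\varepsilon$ agrees with that of Sec. III, and $\sigma=2\varepsilon\sqrt m$.

Let $K$ be the total count and $V_r$ the difference of the two counts in module $r$. Each fit minimizes $A\cosh\eta_r-V_r\eta_r$, with $A=2M$ or $A=2Me^\varepsilon$. The derivative of the minimum with respect to $A$ is $\cosh\hat\eta_r$. Consequently,

$$\Delta T(N)-Q_\lambda(0)=-2\varepsilon(K-m)+\mathcal R,\tag{16}$$

$$\mathcal R=2\sum_{r=1}^q\int_{2M}^{2Me^\varepsilon}\Big(\min\Big\{\sqrt{1+V_r^2/A^2},\ \cosh1\Big\}-1\Big)\,dA\ \ge\ 0.$$

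### B. Optimality of the error bound

Fix $\varepsilon$ and $q=16k$, with $k\ge5$ an integer, and let $M\to\infty$. Then Eq. (3) eventually holds at $z=0$. By Eq. (16),

$$P\big(\Delta T(N)\le Q_\lambda(0)+2\varepsilon k\big)\le P(K\ge m+k)+P(m-k\le K<m+k,\ \mathcal R\le4\varepsilon k).$$

Put $p=(2\pi m)^{-1/2}$. By Stirling's formula, each value of $K$ within $k$ of $m$ has probability $p(1+o(1))$. Eq. (6) gives $P(K>m)\le\frac12+2.6p$. The first term on the right is thus at most $\frac12+(3.6-k+o(1))p$.

Given any of the $2k$ values of $K$ in the second term, the multinomial central limit theorem shows that $\mathcal R$ converges in law to $(1-e^{-\varepsilon})\chi^2_q$. We have $1-e^{-\varepsilon}\ge\varepsilon/2$, and Chebyshev's inequality gives $P(\chi^2_q\le q/2)\le1/(2k)$. The second term is thus at most $(1+o(1))p$.

The sum is below $1/2$ for large $M$. Hence **Eq. (4) fails for $h=\varepsilon q/8$**, at every $\varepsilon\in(0,1]$.

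The term $\varepsilon$ in $h$ is needed as well. For one bin without nuisance parameters, $\Delta T$ lies on a lattice of spacing $2\varepsilon$, while $Q_\lambda(z)$ is continuous. Where $Q_\lambda(z)$ passes midway between lattice points, Eq. (4) with $h<\varepsilon$ would force $\bar\Phi$ to be locally constant. The order $\varepsilon(1+q)$ is therefore optimal.

### C. Where the Gaussian formula fails

Now let $q,M\to\infty$, with $\varepsilon^2m=d$ fixed and $q/\sqrt m\to a\in[0,\infty)$. Conditions CD1–CD3 all hold, and $\overline{\Delta T}\to d$.

Each module contributes to $\mathcal R/\varepsilon$ an independent term bounded by $V_r^2/(2M)$. These terms have bounded second moments and converge in law to $\chi^2_1$, so $\mathcal R/(\varepsilon q)\to1$ in probability. By Eq. (16),

$$\Delta T(N)\ \longrightarrow\ \mathrm N\big(d+a\sqrt d,\ 4d\big)\quad\text{in law}.$$

Eq. (1) is correct in the limit exactly when $a=0$. This is also exactly when the bound (13) tends to zero.

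The term $\varepsilon_0$ in Eq. (13) cannot be dropped either. Take a single bin without nuisance parameters, in which $H_1$ is true and predicts four times the rate of $H_0$. Then

$$\frac{2|\overline{\Delta T}|^{1/2}}{\sigma}=\frac{\sqrt{2(\log4-3/4)}}{\log4}\approx0.814.$$

As $m\to\infty$, the denominator of the Gaussian CL$_s$ value tends to one in probability. The 95% Gaussian rule therefore excludes the true hypothesis with limiting probability $\bar\Phi(0.814\times1.645)\approx9\%$. By Theorem 2, the corresponding probability for the procedure of Sec. IV is at most $5\%+o(1)$.

## VI. DISCUSSION

The three conditions of Ref. [3] turn out to have different roles. Smoothness is retained in [B1] and [B2]. Large counts in individual bins are unnecessary for the Poisson deviance. Closeness of the predictions is needed to replace $\sigma$ by $2|\overline{\Delta T}|^{1/2}$, a step that the Asimov quantile avoids. The quantity that must be small is $\gamma=(1+q)\varepsilon/\sigma$, and CD1–CD3 do not control it.

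Our results have limits. We have determined the order of the error but have not evaluated the constants, so a numerical check remains advisable for a small experiment. Condition [B1] excludes bins in which one hypothesis predicts no events. Condition [B2] excludes best fits that are tied or lie on a physical boundary. External constraints are covered when they enter as Poisson calibration bins. Finally, for well-separated hypotheses, Theorem 2 bounds the probability of a false exclusion only from above.

## VII. SUMMARY

The quantiles of the profiled statistic $\Delta T$ equal its extreme values over deviance balls around the Asimov data set, up to an error of the optimal order $\varepsilon(1+q)$. The bound is non-asymptotic and independent of the binning. It covers both close and well-separated hypotheses and extends to large deviations. It supplies an error bound for the Gaussian CL$_s$ method, and it leads to a procedure without simulation whose false-exclusion probability remains controlled when the nuisance parameters are fitted to the data.

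## APPENDICES

### A. Properties of the fitted models: proof of Lemma 1

For $x\in\mathbb R^n$, put

$$g_j(\eta)=\sum_i\lambda_i\big(e^{f_{ji}(\eta)}-f_{ji}(\eta)\big),\qquad G_j(\eta,x)=g_j(\eta)-(x-\lambda)\cdot f_j(\eta).$$

The difference $T(\mu_j(\eta);x)-2G_j(\eta,x)$ depends on neither $j$ nor $\eta$. Thus $\Delta T=2(\min G_1-\min G_0)$, which extends $\Delta T$ to $\mathbb R^n$. We have

$$g_j''=\sum_i\lambda_i\big[e^{f_{ji}}f_{ji}'\otimes f_{ji}'+(e^{f_{ji}}-1)f_{ji}''\big].$$

By [B1] and the Cauchy–Schwarz inequality, $|g_j''|+|g_j'''|\le CM$. If $q_0=q_1$, subtracting factor by factor also gives $|g_1''-g_0''|\le C\varepsilon M$ for $|\eta|\le1/L$. By [B2], $g_j'(0)=0$ and $g_j''(0)\ge M/L$ as a quadratic form. Hence there is $r=r(L)\le1/L$ such that $g_j''\ge M/(2L)$ for $|\eta|\le r$.

*The seminorm.* Let $\mathcal V$ consist of $0$ and the following vectors, where all directions have length at most one:

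- $f_j^{(l)}(\eta)[u_1,\dots,u_l]$, for $l=1,2,3$ and $|\eta|\le r$;
- $\varepsilon^{-1}(f_1-f_0)^{(l)}(\eta)[u_1,\dots,u_l]$, for $l=1,2$ and $|\eta|\le r$, if $q_0=q_1$;
- $(f_j(\eta)-f_j(0))/|\eta|^2$, for $\eta\in\mathcal H_j$ with $|\eta|\ge r$.

Define

$$\|y\|=M^{-1/2}\sup_{v\in\mathcal V}|v\cdot y|,\qquad \rho(v)=\max\big(|v|_\infty,\ |v|_\lambda/\sqrt M\big).$$

Since $|v|_\lambda^2\le|v|_\infty\sum_i\lambda_i|v_i|$, every directional derivative of order $1\le l\le k$ of a function $f$ has $\rho\le[f]_k$. The first two families are therefore bounded by $C$ in the norm $\rho$, and they are $C$-Lipschitz images of products of at most four balls of radius at most one.

In the third family, convexity of $\mathcal H_j$ shows that the vector indexed by $\eta$ has $\rho\le L/|\eta|$ and is a $3L/r^2$-Lipschitz function of $\eta$. At resolution $b$, the vectors with $|\eta|>L/b$ are covered by the single point $0$.

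It follows that $\rho\le C$ on $\mathcal V$, and that for $0<b\le1$ the set $\mathcal V$ has a $b$-net with at most $(C/b)^{C(1+q)}$ points.

*Part (a).* This is the Cauchy–Schwarz inequality.

*Part (b).* Maximizing over $x$ bin by bin gives, for all $a\in\mathbb R^n$ and $x\ge0$,

$$a\cdot x\le\tfrac12T(\nu;x)+\sum_i\nu_i(e^{a_i}-1),\tag{17}$$

with equality if and only if $x=\nu e^a$. For $z\ne0$, take $a=\pm tv$ with $v\in\mathcal V$ and $t=|z|/\sqrt M\le1$. Then $t|v\cdot(x-\nu)|\le z^2/2+Ct^2M$, which proves (b). The case $z=0$ is trivial.

*Part (c).* We use the standard chaining argument [21]. Take nets at the scales $2^{-l}$, $l\ge0$, and write each $v\in\mathcal V$ as a telescoping sum of links between successive nearest net points, starting from $0$. The links at level $l$ have $\rho\le C2^{-l}$, and there are at most $e^{C(1+q)(1+l)}$ of them.

Apply Eq. (7) to each link and its negative, with $u+C'(1+q)(1+l)$ in place of $u$ and $C'$ large. After summing over the levels we find that, with probability at least $1-e^{-u}$,

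$$\|N'-\mathrm EN'\|\le C\Big(\sqrt{1+q+u}+\frac{1+q+u}{\sqrt M}\Big).$$

Taking $u=ck$ proves (c).

*Parts (d) and (e).* Let $\|x-\lambda\|<\sqrt M/(4L)$. For $|\eta|\ge r$, condition [B2] and the third family give

$$G_j(\eta,x)-G_j(0,x)\ge\frac{M|\eta|^2}{2L}-\frac{M|\eta|^2}{4L}>0.$$

On the ball $|\eta|\le r$, the first family gives $\partial_\eta^2G_j\ge M/(4L)$ and $|\partial_\eta^3G_j|\le CM$. The minimizer is therefore unique and lies in the open ball.

Let $\Lambda_j=\partial_\eta^2G_j(\hat\eta_j,x)$ and $J_jy=\sum_iy_i\nabla f_{ji}(\hat\eta_j)$. By the implicit function theorem,

$$\hat\eta_j'(x)y=\Lambda_j^{-1}J_jy.$$

We have $|\Lambda_j^{-1}|\le C/M$, $|J_jy|\le\sqrt M\|y\|$ and $|\nabla f_{ji}|\le L$. These give the first two bounds in (e). When $x$ is replaced by $\tilde x$, the fit thus moves by at most $C\|x-\tilde x\|/\sqrt M$. Consequently, $\Lambda_j$ changes by at most $C\sqrt M\|x-\tilde x\|$, and $J_jy$ changes by at most $C\|x-\tilde x\|\|y\|$. This gives the third bound.

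Differentiating the minima yields the stated gradient, and then

$$\Delta T''(x)[y,\tilde y]=2\big(J_0y\cdot\Lambda_0^{-1}J_0\tilde y-J_1y\cdot\Lambda_1^{-1}J_1\tilde y\big).\tag{18}$$

If $q_0\ne q_1$, then $\varepsilon=1$, and bounding the terms separately proves (d).

If $q_0=q_1$, we use $g_0'(0)=g_1'(0)=0$, the bound on $g_1''-g_0''$ and the second family. They show that the first two $\eta$-derivatives of $G_1-G_0$ are at most $C\varepsilon M$ on the ball. Strong convexity then gives

$$\frac M{4L}|\hat\eta_1-\hat\eta_0|\le|\partial_\eta G_0(\hat\eta_1,x)|=|\partial_\eta(G_0-G_1)(\hat\eta_1,x)|\le C\varepsilon M.$$

Hence $|\hat\eta_1-\hat\eta_0|\le C\varepsilon$, and it follows that

$$|\nabla\Delta T|_\infty\le C\varepsilon,\qquad|\Lambda_1-\Lambda_0|\le C\varepsilon M,\qquad|J_1y-J_0y|\le C\varepsilon\sqrt M\|y\|.$$

Eq. (18) is therefore at most $C\varepsilon\|y\|\|\tilde y\|$ in absolute value. Integration along segments proves (d). ∎

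### B. The extremal data set: proof of Lemma 2

In the definition of regularity, choose $y=\lambda(\nabla F(x)-\nabla F(\tilde x))$ and apply Lemma 1(a). This gives

$$|\nabla F(x)-\nabla F(\tilde x)|_\lambda\le C\delta\|x-\tilde x\|.\tag{19}$$

By Lemma 1(b), the set $B_\nu(z_{\max})$ lies in $U_{R/2}$. By Eq. (19), $s/2\le|\nabla F|_\lambda\le2s$ on this set.

*Part (a).* For $z=0$, take $\theta=0$. Let $z>0$. Since $B_\nu(z)$ is convex, $x^*$ also maximizes the linear function $w^*\cdot x$ on it. Put $x^t=\nu e^{tw^*}$ and $v(t)=\sum_ix_i^tw_i^{*2}$. Then

$$T(\nu;x^\theta)=2\int_0^\theta t\,v(t)\,dt,\qquad \frac{s^2}{8e}\le v(t)\le8es^2\quad\text{for }0\le t\le1/\delta.\tag{20}$$

Thus $T(\nu;x^\theta)=z^2$ for some $\theta\in[z/(5s),5z/s]$. By Eq. (17) with $a=\theta w^*$, the point $x^\theta$ is the only maximizer of $w^*\cdot x$ on $B_\nu(z)$. Hence $x^*=x^\theta$.

*Part (b).* Let $0\le z<z'$. Follow the same curve up to the value $\theta'$ at which $T(\nu;x^{\theta'})=z'^2$. Eq. (20) gives $z'-z\asymp s(\theta'-\theta)$. Moreover,

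$$w^*\cdot(x^{\theta'}-x^\theta)=\int_\theta^{\theta'}v(t)\,dt\ge cs(z'-z),$$

and Lemma 1(a) gives $\|x^{\theta'}-x^\theta\|\le C(z'-z)$. By regularity,

$$Q_\nu^F(z')\ge F(x^{\theta'})\ge Q_\nu^F(z)+cs(z'-z)-C\delta(z'-z)^2.$$

The last term is absorbed because $\delta z_{\max}/s$ is small. For negative arguments, apply this to $-F$. For $z<0<z'$, add the two bounds.

*Part (c).* Let $\nu=\lambda$, $z\ge0$ and $s_*=|w^*|_\lambda$. Eq. (19) gives $s_*=s+O(\delta z)$. For $0\le t\le\theta$ we have $v(t)=s_*^2(1+O(\theta\delta))$, so $z=\theta s_*(1+O(\theta\delta))$. Therefore

$$F(x^*)-F(\lambda)=\int_0^\theta v(t)\,dt+O(\delta z^2)=sz+O(\delta z^2).$$

Negative $z$ is again handled through $-F$. ∎

### C. Fitted nuisance parameters: proof of Theorem 2

Since $H_1$ is true, $f_1(0)=0$. Consider $|\eta|<c_1\sqrt{m_*/M}$, where $c_1$ is a small constant chosen before the constant in Eq. (3). For such $\eta$, the spectrum $\nu=\mu_1(\eta)$ satisfies $\lambda/2\le\nu\le2\lambda$ and $\|\nu-\lambda\|\le Cc_1\sqrt{m_*}$. Lemma 2 thus applies to $\Delta T$ with center $\nu$ and $z_{\max}=c_1\sqrt{m_*}$. Define

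$$\Psi(\eta)=Q_{\mu_1(\eta)}(z).$$

*Step 1: stability of the maximizer.* Take two such points $\eta$ and $\tilde\eta$ at distance $d$. Write maximizers for them as $x=\nu e^{\theta a}$ and $\tilde x=\tilde\nu e^{\tilde\theta\tilde a}$, where $a=\nabla\Delta T(x)$ and $\tilde a=\nabla\Delta T(\tilde x)$. We have $\theta\asymp\tilde\theta\asymp z/\sigma$, and $\theta\varepsilon$ is as small as we wish.

With $\psi(t)=te^t-e^t+1$, the two deviance constraints read

$$\sum_i\nu_i\psi(\theta a_i)=z^2/2=\sum_i\tilde\nu_i\psi(\tilde\theta\tilde a_i).$$

Replacing $\theta$ by $\tilde\theta$ changes the left side by at least $cz\sigma|\theta-\tilde\theta|$, by Eq. (20). Next, replacing $a$ by $\tilde a$ changes it by at most $Cz\theta|a-\tilde a|_\lambda$. Finally, replacing $\nu$ by $\tilde\nu$ changes it by at most $Cz^2d$. Therefore

$$\sigma|\theta-\tilde\theta|\le C\big(\theta|a-\tilde a|_\lambda+zd\big).$$

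Since $z\le\sqrt M$, Lemma 1(a) gives

$$\|x-\tilde x\|\le C|\log(x/\tilde x)|_\lambda\le C\big(\sqrt M\,d+\theta|a-\tilde a|_\lambda\big).$$

On the other hand, $|a-\tilde a|_\lambda\le C\varepsilon\|x-\tilde x\|$ by Eq. (19). As $\theta\varepsilon$ is small, we conclude that

$$|a-\tilde a|_\lambda\le C\varepsilon\sqrt M\,d,\qquad\sigma|\theta-\tilde\theta|\le C\sqrt M\,d.\tag{21}$$

In particular, the maximizer $x(\eta)$ is unique and Lipschitz in $\eta$.

*Step 2: the derivative of $\Psi$.* Along any segment, differentiate $\Psi=\Delta T(x(\eta))$ and $T(\mu_1(\eta);x(\eta))=z^2$ at almost every point. This gives

$$\Psi'(\eta)[u]=p\cdot\mu_1'(\eta)[u],\qquad p=(e^{\theta a}-1)/\theta.$$

The right side is continuous in $\eta$, so $\Psi$ is $C^1$.

We have $|p|_\infty\le C\varepsilon$. By Eq. (21),

$$|p-\tilde p|_\lambda\le C\big(|a-\tilde a|_\lambda+\varepsilon\sigma|\theta-\tilde\theta|\big)\le C\varepsilon\sqrt M\,d.$$

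For unit directions, [B1] gives $|\mu_1'[u]/\lambda|_\lambda\le C\sqrt M$ and $\sum_i|\mu_{1i}''[u,\tilde u]|\le CM$. Hence

$$|\Psi'(\eta)-\Psi'(\tilde\eta)|\le C\varepsilon M|\eta-\tilde\eta|.\tag{22}$$

At $\eta=0$ we have $|p-w|_\lambda\le C\theta\varepsilon\sigma+|a-w|_\lambda\le C\varepsilon z$. If $q_0=q_1$, the relations $w=2f_0(0)$ and $g_0'(0)=0$ give, with all functions evaluated at zero,

$$\sum_i\lambda_iw_if_{1i}'[u]=\sum_i\lambda_iw_i(f_{1i}'-f_{0i}')[u]-2\sum_i\lambda_i(e^{f_{0i}}-1-f_{0i})f_{0i}'[u].$$

Both terms are $O(\varepsilon\sigma\sqrt M)$. If $q_0\ne q_1$, then $\varepsilon=1$, and the same bound on the left side follows directly from the Cauchy–Schwarz inequality. In either case,

$$|\Psi'(0)|\le C\varepsilon\sqrt M(\sigma+z).\tag{23}$$

Put $\varepsilon'=\varepsilon(1+\sigma/\sqrt M)$. Eqs. (22) and (23) imply that $|\Psi'|\le C\varepsilon'M$ throughout the ball.

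*Step 3: applying the Proposition.* Let $R=c_2\sqrt{m_*}$, with $c_2$ so small that $\hat\eta_1$ maps $U_R$ into the ball above. On $U_R$, define

$$F(x)=\Delta T(x)-\Psi(\hat\eta_1(x)).$$

By the chain rule, Step 2 and Lemma 1(d, e), the function $F$ is $\delta$-regular with $\delta=C\varepsilon'$. Note that $\sigma/\delta\ge c\sqrt{m_*}$. For $s=|\nabla F(\lambda)|_\lambda$, Lemma 1(a, e) and Eq. (23) give

$$|s-\sigma|\le C|\Psi'(0)|/\sqrt M\le C\varepsilon(\sigma+z).\tag{24}$$

In particular $s\le C\sigma$, so the second condition in Eq. (8) holds.

If $x\in B_\lambda(z)$, then $T(\mu_1(\hat\eta_1(x));x)\le T(\lambda;x)\le z^2$, because $\lambda$ belongs to $H_1$. By the definition of $\Psi$, this means that $F(x)\le0$. Thus $Q_\lambda^F(z)\le0$. If the first condition in Eq. (8) also holds, the Proposition yields

$$P\big(N\notin U_R\ \text{ or }\ F(N)>C\delta(1+q)\big)\le\bar\Phi(z).\tag{25}$$

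If that condition fails, then $s\le C\delta z$. By Eq. (7) and Lemma 1(c), outside an event of probability at most $2e^{-5z^2}\le\bar\Phi(z)$ we have

$$\nabla F(\lambda)\cdot(N-\lambda)\le C\delta z^2,\qquad\|N-\lambda\|^2\le C(1+q+z^2)<R^2.$$

Lemma 2(b) gives $F(\lambda)=Q_\lambda(0)-Q_\lambda(z)\le-c\sigma z$. Hence, outside that event,

$$F(N)\le-c\sigma z+C\delta z^2+C\delta(1+q)\le C\delta(1+q),$$

because $\delta z/\sigma$ is small. So Eq. (25) holds in both cases.

*Step 4: conclusion.* Suppose that $N\in U_R$ and $z_1>z+C'\gamma'$. Then $\Delta T(N)>Q_{\hat\mu_1}(z+C'\gamma')$. Lemma 2(b) gives

$$F(N)>cC'\sigma\gamma'=cC'\varepsilon'(1+q).$$

For large $C'$, Eq. (25) now proves Eq. (14).

If $\varepsilon\le c$, then $s\ge\sigma/2$ by Eq. (24), and the Proposition applies. The maximizer $x(0)$ satisfies $|\hat\eta_1(x(0))|\le Cz/\sqrt M$. By Eqs. (22) and (23),

$$Q^F_\lambda(z)\ge F(x(0))=\Psi(0)-\Psi(\hat\eta_1(x(0)))\ge-C\varepsilon z(\sigma+z).$$

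With probability at least $\bar\Phi(z)$, we therefore have $N\in U_R$ and

$$\Delta T(N)\ge Q_{\hat\mu_1}(z)-C\sigma\gamma'-C\varepsilon z(\sigma+z).$$

Let $\xi=C'\gamma'+C'\varepsilon z(1+z/\sigma)$, with $C'$ large. By Lemma 2(b), the right side exceeds $Q_{\hat\mu_1}(z-\xi)$. This implies $z_1\ge z-\xi$ and proves Eq. (15). ∎

## REFERENCES

[1] T. Junk, Nucl. Instrum. Methods A **434**, 435 (1999).

[2] A. L. Read, J. Phys. G **28**, 2693 (2002).

[3] X. Qian, A. Tan, J. J. Ling, Y. Nakajima and C. Zhang, *The Gaussian CL$_s$ method for searches of new physics*, arXiv:1407.5052.

[4] G. Cowan, K. Cranmer, E. Gross and O. Vitells, Eur. Phys. J. C **71**, 1554 (2011).

[5] D. R. Cox, Proc. Fourth Berkeley Symp. Math. Statist. Probab. **1**, 105 (1961).

[6] Q. H. Vuong, Econometrica **57**, 307 (1989).

[7] X. Shi, Quant. Econ. **6**, 85 (2015).

[8] Z. Liao and X. Shi, Quant. Econ. **11**, 983 (2020).

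[9] E. Ciuffoli, J. Evslin and X. Zhang, JHEP **01**, 095 (2014); E. Ciuffoli and J. Evslin, arXiv:2409.07157.

[10] M. Blennow, P. Coloma, P. Huber and T. Schwetz, JHEP **03**, 028 (2014).

[11] X. Li, J. Liu and Z. Ying, Ann. Statist. **46**, 1 (2018).

[12] A. Andresen and V. Spokoiny, Electron. J. Stat. **8**, 3077 (2014).

[13] A. Anastasiou and G. Reinert, *Bounds for the asymptotic distribution of the likelihood ratio*, arXiv:1806.03666.

[14] E. Canonero and G. Cowan, *Discovery sensitivity for a counting experiment with background uncertainty*, arXiv:2607.29436.

[15] N. Sartori, Biometrika **90**, 533 (2003).

[16] Y. Tang and N. Reid, J. R. Stat. Soc. B **82**, 1349 (2020).

[17] A. M. Hasofer and N. C. Lind, J. Eng. Mech. Div. ASCE **100**, 111 (1974).

[18] B.-Y. Jing and J. Robinson, Ann. Statist. **22**, 1115 (1994).

[19] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975), Chap. VIII.

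[20] V. Korolev and I. Shevtsova, Scand. Actuar. J. **2012**(2), 81 (2012).

[21] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013), Chaps. 2 and 13.

[22] J. M. Robins, A. van der Vaart and V. Ventura, J. Amer. Statist. Assoc. **95**, 1143 (2000).
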